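\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\NE}{NE}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\begin{frontmatter}

\title{Unique Nash Equilibria with Prescribed Probabilities in Games with Three or More Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every $n\ge3$ we characterize the mixed strategy profiles that are the unique Nash equilibrium of an $n$-player game with integer payoffs, where the game may have actions that the profile does not use. Collect the integer multilinear equations that the profile satisfies and that each omit some player. The game exists if and only if the profile is isolated among the profiles that solve these equations. A fully mixed profile is the only such solution if and only if, after a suitable splitting of its actions into equally likely copies, it is the unique and fully mixed equilibrium of a game with payoffs in $\{0,1\}$. We also determine which sets of equilibria of a given game with $n\ge3$ players can be made the entire equilibrium set by adding actions. In particular, if real payoffs are allowed, every equilibrium of such a game can be made unique.
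\end{abstract}

\begin{keyword}
Nash equilibrium \sep uniqueness \sep algebraic \sep win-lose game
\MSC[2020] 91A06 \sep 91A10
\end{keyword}

\end{frontmatter}

\section{Introduction}

A 2-player game with integer payoffs always has a Nash equilibrium (NE) with rational probabilities. A third player brings irrational numbers \citep{nashshapley}, and when the NE is unique the players have no way around them. \citet{OR25} constructed, for each $n\ge4$, an $n$-player game with payoffs in $\{0,1,2\}$ whose only NE is fully mixed and has \emph{irradical} probabilities, that is, algebraic probabilities that cannot be written with radicals. With unrestricted integer payoffs and 2 actions per player, they later raised the degree of the probabilities to the $n$-th derangement number \citep{OR26}. These results exhibit particular profiles that integer payoffs can force on the players. Behind them is a general question: which profiles can be forced?

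In this paper we answer this question for every $n\ge3$. The expected payoff of an action is multilinear in the strategies of the other $n-1$ players. We call any such function a \emph{payoff form}. Given a profile $x$, let $Z(x)$ be the set of profiles that are zeros of all the rational payoff forms that vanish at $x$. We call $x$ \emph{rigid} if it is an isolated point of $Z(x)$, and \emph{globally rigid} if $Z(x)=\{x\}$. Neither definition involves a game. For $n\ge3$ we prove the following.
\begin{enumerate}
\item[(1)] A profile is the unique NE of a game with integer payoffs, possibly with unused actions, if and only if it is rigid (Theorem~\ref{thm:unique}).
\item[(2)] A fully mixed profile is globally rigid if and only if, after some splitting of its actions into equally likely copies, it is the unique NE of a game with integer payoffs and no unused actions. The payoffs can then always be taken in $\{0,1\}$ (Theorem~\ref{thm:mixed}).
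\end{enumerate}

For example, suppose that all $n\ge3$ players are to toss the same coin $(\theta,1-\theta)$. This profile is the unique NE of an integer game exactly when $\theta$ is algebraic of degree at most $n-1$. It is globally rigid exactly when, in addition, no other conjugate of $\theta$ lies in $[0,1]$ (Proposition~\ref{prop:coin}). So six players can be forced to toss a common irradical coin, and five cannot. On the other hand, if one player's strategy is left for us to choose, then the other $n-1$ strategies can be arbitrary algebraic distributions (Proposition~\ref{prop:complete}).

We derive (1) from a result about sets of equilibria. Start with any game $G$ with $n\ge3$ players and add actions to it. A NE of $G$ remains a NE only if no new action is a profitable deviation from it. The difficulty is that new actions tend to create new NEs. We show that these can always be removed: if a list of new deviations leaves at least one NE of $G$ standing, then some enlargement of $G$ has exactly the surviving NEs and no others. No other set of NEs of $G$ can be obtained, and the payoffs stay in the field generated by the data (Theorem~\ref{thm:sets}). In particular, with real payoffs, \emph{every} NE of $G$ can be made unique by adding actions, whether or not it is isolated or undominated (Corollary~\ref{cor:any}).

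The new actions implement a correction that pulls the players to one surviving NE $x^*$. Since $x^*$ may be irradical it cannot be written into the payoffs, and the players compute it as a Perron vector. The correction has an off state, which is available exactly at the surviving NEs. If it is on, it forces the profile to be $x^*$, and there it switches itself off. Thus no new action is played in any NE. For (2) every action must be played, so we use a different construction, which stores a computation in the differences between the probabilities of copies of an action. We then reduce the payoffs to $\{0,1\}$ with a lottery over a finite field.

The restrictions in these statements are needed. Result (1) fails for 2 players, because every rational profile is rigid while a unique NE of a 2-player game has supports of equal size \citep{kreps74}. Unused actions are needed in (1) whenever the profile is rigid but not globally rigid. Splitting is needed in (2), since given action sets carry only finitely many games with payoffs in $\{0,1\}$. We do not classify the unique NEs of games with a prescribed number of actions.

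Several lines of earlier work are related to ours. The first concerns prescribed unique equilibria. \citet{kreps81} determined which fully mixed profiles are the unique NE of a game with real payoffs. Those payoffs are built from the prescribed probabilities, so the construction does not give integer games for irrational profiles, as \citet{OR25} point out. \citet{bubelis} realized every real algebraic number as an equilibrium payoff of a 3-player integer game, without prescribing the profile.

The second concerns universality. Equilibria realize real algebraic varieties up to isomorphism \citep{datta}, connected compact semialgebraic sets up to homeomorphism \citep{BV}, and nonempty compact semialgebraic sets as projections \citep{levy,VV}. \citet{vigeral} characterized the sets of equilibrium payoffs for each $n\ge3$, with a version for integer games and related results on projections of equilibria. In these constructions the auxiliary actions or players are active in equilibrium. Here the whole profile is prescribed, and this is the source of the rigidity condition. We take from \citet{VV} the idea of steering every unwanted profile to one fixed point of the target set.

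The third concerns making a given NE unique. \citet{NPRV} do so by adding players. By adding actions that are strictly worse replies, an isolated NE can be made unique if and only if its index is $+1$. This was proved by \citet{SS} for nondegenerate 2-player games and by \citet{GLP} in general. \citet[Section~4]{GLP} also give examples of a NE of index $-1$ and of a nonisolated NE that become unique when a player and unused best replies are added, and they ask how general this is. By Corollary~\ref{cor:any} it is always possible, and no player has to be added once there are three.

\paragraph{Paper organization} Section~\ref{sec:setup} contains definitions and preliminary lemmas. Section~\ref{sec:sets} treats sets of equilibria, and Section~\ref{sec:unique} deduces (1). Section~\ref{sec:mixed} constructs integer games with no unused actions, and Section~\ref{sec:winlose} reduces their payoffs to $\{0,1\}$ and completes (2). Section~\ref{sec:examples} applies the results to two families of profiles.

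\section{Setup and lemmas}\label{sec:setup}

Games are finite and in normal form. The players $1,\ldots,n$ have disjoint action sets $A_1,\ldots,A_n$ with union $A$. A \emph{profile} is a point $x$ of $X(A)=\prod_i\Delta(A_i)\subseteq\R^A$, and $x_c$ is the probability of the action $c$. Player $i$ has the payoff function $u_i$. For $c\in A_i$ we write $U_c(x)=u_i(c,x_{-i})$, and $U(x)=(U_c(x))_{c\in A}$. For a subfield $K$ of $\R$, a \emph{$K$-game} is a game with payoffs in $K$. Clearing denominators turns a $\Q$-game into an integer game with the same NEs.

An \emph{extension} of $G$ is a game with the same players and with action sets containing those of $G$, whose payoffs agree with $G$ on the old action profiles. We regard a profile of $G$ as a profile of the extension that gives probability $0$ to the new actions.

\begin{definition}
A \emph{payoff form over $K$ that omits player $i$} is a polynomial
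\begin{align*}
g(x)=\sum_{a\in\prod_{j\ne i}A_j}g_a\prod_{j\ne i}x_{a_j},\qquad g_a\in K.
\end{align*}
For a profile $x$, let $Z(x)$ be the set of $x'\in X(A)$ such that $g(x')=0$ for every payoff form $g$ over $\Q$, omitting any player, with $g(x)=0$. The profile $x$ is \emph{rigid} if it is isolated in $Z(x)$, and \emph{globally rigid} if $Z(x)=\{x\}$.
\end{definition}

If every monomial of a polynomial has no variable of player $i$ and at most one variable of each other player, then the polynomial agrees on $X(A)$ with a payoff form, and we treat it as one. In particular $x_c$ is a payoff form. So profiles in $Z(x)$ use only actions that $x$ uses, and $Z(x)$ is unaffected by adding unused actions. The forms that omit a given player make up a finite-dimensional space, so finitely many forms define $Z(x)$.

Write $\Sigma(y)$ for the sum of the coordinates of a vector $y$, and $\one$ for the all-ones vector. A point $y$ of a polytope $Y$ is \emph{optimal for} a vector $F$ if $\ip{F}{y-y'}\ge0$ for all $y'\in Y$. Thus $x\in\NE(G)$ if and only if $x$ is optimal in $X(A)$ for $U(x)$. If $Y=\{y\ge0:\Sigma(y)\le\rho\}$ with $\rho>0$, then $y$ is optimal for $F$ if and only if there is a $\lambda\ge0$ such that
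\begin{align}\label{eq:kkt}
F_s\le\lambda\text{ for all }s,\qquad y_s>0\Rightarrow F_s=\lambda,\qquad \Sigma(y)<\rho\Rightarrow\lambda=0.
\end{align}

The next lemma lets three players hold copies of one vector. Its last two conditions are a vector version of the mimicking games of \citet[Lemma~3]{VV} and \citet[Section~6]{OR25}. The first condition closes the loop, so that all three copies are determined even on the boundary of the polytope.

\begin{lemma}\label{lmm:triangle}
Let $Y$ be a polytope, $\ell$ a vector and $p,q,r\in Y$. Suppose that $p$ is optimal for $\ell+q-2r$, that $q$ is optimal for $r-p$, and that $r$ is optimal for $p-q$. Then $r=p$, and $p$ is optimal for $\ell-p$. If $\ell\in Y$, then $p=q=r=\ell$.
\end{lemma}
\begin{proof}
Comparing $q$ with $p$ gives $\ip{r-p}{q-p}\ge0$, and comparing $r$ with $p$ gives the reverse inequality. So $\ip{r-p}{q-p}=0$. Comparing $q$ with $r$ now gives $0\le\ip{r-p}{q-r}=-\|r-p\|_2^2$, so $r=p$. Hence $p$ is optimal for both $\ell+q-2p$ and $p-q$, and therefore for their sum $\ell-p$. If $\ell\in Y$, comparing $p$ with $\ell$ gives $p=\ell$. Then $p$ is optimal for $q-p$, and comparing $p$ with $q$ gives $q=p$.
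\end{proof}

\subsection{Algebra background}

We use three standard results. The first is the Tarski--Seidenberg principle \citep{BCR}: a nonempty semialgebraic set defined over $K\subseteq\R$ contains a point whose coordinates are algebraic over $K$. A rigid profile $x$ is the only point of $Z(x)$ in some rational box, so its probabilities are algebraic. For algebraic $x$, the forms that define $Z(x)$ can be found by linear algebra, and both kinds of rigidity can then be decided by quantifier elimination.

The second is the Perron--Frobenius theorem: a square matrix with positive entries has, up to scaling, exactly one nonnegative eigenvector.

The third is the bound on Kloosterman sums \citep[Theorem~5.45]{LN}: if $\psi$ is a nontrivial additive character of the finite field $\F_q$ and $\alpha,\beta\in\F_q^*$, then
\begin{align}\label{eq:kloosterman}
\Big|\sum_{s\in\F_q^*}\psi(\alpha s+\beta/s)\Big|\le2\sqrt q.
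\end{align}

We also need two lemmas. The first represents algebraic numbers by a positive matrix. Similar representations are used by \citet{lind} in symbolic dynamics and by \citet{AC} for values of recursive games.

\begin{lemma}\label{lmm:perron}
Let $K\subseteq L\subseteq\R$ be fields with $[L:K]=d<\infty$. There is a $d\times d$ matrix $M$ with positive entries in $K$ and a positive eigenvector $z^*$ of $M$ such that $\Sigma(z^*)=1$ and the coordinates of $z^*$ form a basis of $L$ over $K$.
\end{lemma}
\begin{proof}
Write $L=K(\theta)$ and $v=(1,\theta,\ldots,\theta^{d-1})$. Let $C$ be the companion matrix over $K$ with $Cv=\theta v$. Its eigenvalues are distinct and $\theta$ is real, so there is a real polynomial $\pi$ such that $\pi(C)$ is a projection onto $\R v$. Choose a real invertible matrix $S$ that maps $v$ to $\one$ and maps $\ker\pi(C)$ onto $\one^\perp$. Then all entries of $S\pi(C)S^{-1}$ equal $1/d$. Replace $S$ and $\pi$ by rational approximations that are close enough to keep $Sv$ and $M=S\pi(C)S^{-1}$ positive. Now $M$ has entries in $K$, and $z^*=Sv/\Sigma(Sv)$ has the stated properties.
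\end{proof}

The \emph{conjugates} of a vector $x$ with algebraic coordinates are its images $\tau(x)$ under the embeddings $\tau:\Q(x)\to\mathbb{C}$.

\begin{lemma}\label{lmm:dense}
A real polynomial $f$ that vanishes at all conjugates of $x$ is a limit of rational polynomials of degree at most $\deg f$ that vanish at $x$.
\end{lemma}
\begin{proof}
Let $\beta_1,\ldots,\beta_d$ be a basis of $\Q(x)$. The matrix $(\tau(\beta_j))_{\tau,j}$ is invertible, so $f$ vanishes at all conjugates if and only if $\sum_\tau\tau(\beta_j)f(\tau(x))=0$ for all $j$. These are linear equations in the coefficients of $f$. Their own coefficients are traces, hence rational. So the rational solutions are dense in the real ones.
\end{proof}

\section{Sets of equilibria}\label{sec:sets}

Throughout this section $n\ge3$. We first define a system of auxiliary variables attached to a game, and show that new actions can implement it.

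\begin{definition}
A \emph{control system} for a $K$-game $\Gamma$ with action sets $B_1,\ldots,B_n$ consists of the following:
\begin{itemize}
\item \emph{registers} $y=(y^1,\ldots,y^m)$, where $y^k$ ranges over a polytope $Y_k=\{y^k\ge0:\Sigma(y^k)\le\rho_k\}$ with $\rho_k$ a positive integer, and has an \emph{owner} in $\{1,2,3\}$;
\item for each $k$ a vector $F_k(x,y)$ of the same dimension as $y^k$, whose entries are $K$-linear combinations of monomials $x_c$, $y_s$, $x_cy_s$ and $y_sy_t$, where $c$ is not an action of the owner of $y^k$ and $y_s,y_t$ are coordinates of any registers;
\item a matrix $\Lambda$ over $K$ with $\Lambda y\in\R^B$.
\end{itemize}
A pair $(x,y)$ is a \emph{rest point} if $x$ is optimal in $X(B)$ for $U(x)-\Lambda y$ and every $y^k$ is optimal in $Y_k$ for $F_k(x,y)$.
\end{definition}

\begin{lemma}\label{lmm:control}
Suppose that at every rest point $y=0$ and all the $F_k$ vanish. Then $\Gamma$ has an extension with payoffs in $K$ whose set of NEs is $\{x:(x,0)\text{ is a rest point}\}$.
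\end{lemma}
\begin{proof}
For each register, call the two players of $\{1,2,3\}$ who do not own it its first and second assistant. In the extension every player chooses an action of $\Gamma$. Each of the players $1,2,3$ also chooses two vertices of every $Y_k$, and receives the inner product of each chosen vertex with the coefficient in this table:
\begin{align*}
\begin{array}{|l|c|c|c|c|}
\hline
\text{player}&\text{vertex}&\text{coefficient}&\text{vertex}&\text{coefficient}\\
\hline
\text{owner}&p^k&\tilde F_k+q^k-r^k&\bar p^k&r^k+\bar q^k-2\bar r^k\\
\text{first assistant}&q^k&r^k-p^k&\bar q^k&\bar r^k-\bar p^k\\
\text{second assistant}&r^k&p^k-q^k&\bar r^k&\bar p^k-\bar q^k\\
\hline
\end{array}
\end{align*}
We call $\bar p^k,\bar q^k,\bar r^k$ the copies of $y^k$. Each of the players $1,2,3$ holds one copy of every register. The vector $\tilde F_k$ is obtained from $F_k$ by reading $x_c$ as the indicator that $c$ is chosen, and replacing every occurrence of a register by one of its copies. We pick the copies so that the factors of each monomial belong to different players, none of whom owns $y^k$. This is possible for all four kinds of monomials. Finally, when the profile $b$ of $\Gamma$ is chosen, every player $i$ receives $u_i(b)-(\Lambda y)_{b_i}$, with the registers replaced by copies that $i$ does not hold.

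Identify an action of $\Gamma$ with the same action accompanied by zero vertices. This makes the new game an extension of $\Gamma$ with payoffs in $K$.

Fix a mixed profile, let $x$ be its marginal on the actions of $\Gamma$, and let $p^k,q^k,\ldots$ now denote expected values. A player's payoff is a sum with one term for each component of the player's action. In the coefficient of a component, the factors of each monomial are chosen by different opponents, so they are independent. Therefore the profile is a NE if and only if each expected component is optimal for its coefficient evaluated at the expected values.

Consider a NE. Lemma~\ref{lmm:triangle} with $\ell=r^k+\tilde F_k$ shows that $p^k=r^k$ and that this point, which we call $y^k$, is optimal for $\tilde F_k$. The same lemma with $\ell=r^k\in Y_k$ shows that $\bar p^k=\bar q^k=\bar r^k=y^k$. This holds for all $k$, so $\tilde F_k=F_k(x,y)$ and $(x,y)$ is a rest point. By assumption $y=0$ and $F_k=0$. So in the first application $\ell=0\in Y_k$, which gives $q^k=0$ as well. All the chosen vertices are nonnegative and have expectation $0$. Hence no new action is played, and the NE is $x$.

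Conversely, let $(x,0)$ be a rest point. At the profile $x$ all the coefficients in the table vanish and $x$ is optimal for $U(x)$. So $x$ is a NE of the extension.
\end{proof}

An \emph{outside option} for player $i$ in $G$ is a payoff form $w$ that omits $i$. A NE $x$ of $G$ \emph{survives} it if $w(x)\le u_i(x)$.

\begin{theorem}\label{thm:sets}
Let $G$ be a $K$-game with $n\ge3$ players and let $E$ be a set of profiles of $G$. The following are equivalent.
\begin{enumerate}
\item[(a)] $E=\NE(\hat G)$ for some extension $\hat G$ of $G$ with payoffs in $K$.
\item[(b)] $E$ is nonempty, and it is the set of NEs of $G$ that survive some finite list of outside options over $K$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that (a) holds. Then $E$ is nonempty by Nash's theorem. The payoff of each new action against the old ones is an outside option, and (b) holds with this list.

Now suppose that (b) holds. Extend $G$ to a game $\Gamma$, with action sets $B_i\supseteq A_i$, by adding one action for each outside option $w$. Against old actions this action pays its player according to $w$. All the other new payoffs are $0$. Then
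\begin{align}\label{eq:face}
E=\{x\in\NE(\Gamma):x_c=0\text{ for all }c\in B\setminus A\}.
\end{align}
From now on $U$ refers to $\Gamma$. Choose $x^*\in E$ with coordinates algebraic over $K$. Apply Lemma~\ref{lmm:perron} to $L=K(x^*)$ to get $d$, $M$ and $z^*$. There is a matrix $T$ over $K$ with $Tz^*=x^*$. Let $H$ bound the absolute values of the payoffs of $\Gamma$, and fix an integer $\kappa>4H|B|$.

Define a control system with three registers:
\begin{itemize}
\item $v^1\in\R^{B_1}$, with $\Sigma(v^1)\le n$ and owner $2$;
\item $v^2\in\R^{B\setminus B_1}$, with $\Sigma(v^2)\le n$ and owner $1$;
\item $z\in\R^d$, with $\Sigma(z)\le1$ and owner $3$.
\end{itemize}
Write $v=(v^1,v^2)\in\R^B$ and put $\Lambda y=\kappa v$. The entry $F_c$ that belongs to $v_c$ and the vector $F_z$ that belongs to $z$ are
\begin{align*}
F_c&=\begin{cases}\Sigma(z)(x_c-v_c)-(Tz)_c&c\in A,\\ x_c-v_c&c\in B\setminus A,\end{cases}\\
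F_z&=(\Sigma(v)-\Sigma(z))\one+R,\qquad\text{where }R=\Sigma(z)Mz-\Sigma(Mz)z.
\end{align*}
Note that $\Sigma(R)=0$. Let $(x,v,z)$ be a rest point. There are 2 cases.

\paragraph{Case 1: $z=0$} Then \eqref{eq:kkt} gives $F_z=\Sigma(v)\one\le0$, so $v=0$. Applying \eqref{eq:kkt} to $v^1$ and $v^2$ gives $x_c=F_c\le0$ for $c\in B\setminus A$. So $x$ uses only actions in $A$, and $F_z$ and all the $F_c$ vanish. Since $v=0$, we have $x\in\NE(\Gamma)$, and $x\in E$ by \eqref{eq:face}.

\paragraph{Case 2: $z\ne0$} We show that this is impossible. Put $\alpha=\Sigma(z)>0$. Let $\lambda\ge0$ be given by \eqref{eq:kkt} for $z$, and put $\mu=\lambda+\alpha-\Sigma(v)$. Then $R_s\le\mu$ for all $s$, with equality when $z_s>0$. When $z_s=0$ we have $R_s=\alpha(Mz)_s>0$. So if $z$ had a zero coordinate, then $\mu>0$ and every $R_s$ would be positive, contrary to $\Sigma(R)=0$. Hence $z$ is positive and $R=\mu\one$, which forces $\mu=0$ and $R=0$. From $\mu=0$ we get
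\begin{align}\label{eq:on}
\Sigma(v)\ge\alpha>0.
\end{align}
From $R=0$ we get that $z$ is a positive eigenvector of $M$. So $z=\alpha z^*$ and $Tz=\alpha x^*$.

Put $\delta=x-x^*$. Since $x^*$ vanishes outside $A$, every $F_c$ equals $\alpha(\delta_c-v_c)$ or $\delta_c-v_c$. Suppose that the multiplier in \eqref{eq:kkt} for some $v^k$ is positive. Then $\Sigma(v^k)=n$, and $v_c<\delta_c\le x_c$ on the support of $v^k$. This contradicts $\Sigma(x)=n$. So both multipliers are $0$, and \eqref{eq:kkt} gives $v_c=\max(\delta_c,0)$ for all $c\in B$. In particular $\ip v\delta=\|v\|_2^2$, and $\|\delta\|_1=2\Sigma(v)$ because $\Sigma(\delta)=0$.

The optimality of $x$ gives $\ip{U(x)-\kappa v}{\delta}\ge0$, and $x^*\in\NE(\Gamma)$ gives $\ip{U(x^*)}{\delta}\le0$. Changing one strategy at a time shows that $|U_c(x)-U_c(x^*)|\le H\|\delta\|_1$. Therefore
\begin{align*}
\frac{\kappa}{|B|}\Sigma(v)^2\le\kappa\|v\|_2^2\le\ip{U(x)-U(x^*)}{\delta}\le H\|\delta\|_1^2=4H\,\Sigma(v)^2.
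\end{align*}
By the choice of $\kappa$ we get $v=0$, which contradicts \eqref{eq:on}.

\bigskip

So every rest point is as in Case 1. Conversely, for $x\in E$ the vector $F_z$ and all the $F_c$ vanish at $(x,0,0)$, and this is a rest point. Lemma~\ref{lmm:control} now gives an extension of $\Gamma$, and hence of $G$, whose set of NEs is $E$.
\end{proof}

In the extension every player has at most $(|B|+1)^5(d+1)^2$ actions. For $K=\R$ we have $d=1$.

\begin{corollary}\label{cor:cut}
Let $G$ be a $K$-game with $n\ge3$ players and let $g_1,\ldots,g_m$ be payoff forms over $K$. If the set $\{x\in\NE(G):g_j(x)\le0\text{ for all }j\}$ is nonempty, then it is the set of NEs of an extension of $G$ with payoffs in $K$.
\end{corollary}
\begin{proof}
If $g_j$ omits $i$, give player $i$ the outside options $U_a+g_j$ for all $a\in A_i$. At a NE we have $u_i(x)=\max_{a\in A_i}U_a(x)$, so $x$ survives these options if and only if $g_j(x)\le0$. Apply Theorem~\ref{thm:sets}.
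\end{proof}

For profiles with a common support we get a description that does not refer to any game.

\begin{corollary}
Let $n\ge3$ and let $E\subseteq X(A)$ be a nonempty set of fully mixed profiles. Then $E$ is the set of NEs of a $K$-game, possibly with unused actions, if and only if $E=\{x\in X(A):g_j(x)\le0\text{ for all }j\}$ for finitely many payoff forms $g_j$ over $K$.
\end{corollary}
\begin{proof}
For sufficiency apply Corollary~\ref{cor:cut} to the game with zero payoffs. For necessity take the forms $U_b-U_a$ on $X(A)$, where $a\in A$ and $b$ is any action of the same player.
\end{proof}

\section{Unique equilibria}\label{sec:unique}

With real payoffs there is no obstruction to making a NE unique.

\begin{corollary}\label{cor:any}
Every NE $x^*$ of a game with $n\ge3$ players is the unique NE of an extension with real payoffs.
\end{corollary}
\begin{proof}
Apply Corollary~\ref{cor:cut} with $K=\R$ and the forms $\pm(x_c-x^*_c)$ for $c\in A$.
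\end{proof}

The corollary applies to a 2-player game after we add a third player who initially has one action. With integer payoffs the only obstruction is rigidity.

\begin{theorem}\label{thm:unique}
Let $x^*$ be a profile of $n\ge3$ players. The following are equivalent, where the games may have actions that $x^*$ does not use.
\begin{enumerate}
\item[(a)] $x^*$ is rigid.
\item[(b)] $x^*$ is the unique NE of a game with integer payoffs.
\item[(c)] $x^*$ is an isolated NE of a game with integer payoffs.
\end{enumerate}
If these hold, then every $\Q$-game that has $x^*$ as a NE has an extension with rational payoffs in which $x^*$ is the unique NE.
\end{theorem}
\begin{proof}
Suppose that (a) holds, and let $G$ be a $\Q$-game with $x^*\in\NE(G)$. Let $g_1,\ldots,g_m$ be rational payoff forms that define $Z(x^*)$. Choose a rational box $\prod_c[l_c,r_c]$ that meets $Z(x^*)$ exactly in $x^*$. Corollary~\ref{cor:cut} with the forms $\pm g_j$, $l_c-x_c$ and $x_c-r_c$ gives the last assertion. Taking $G$ with zero payoffs and clearing denominators gives (b). Clearly (b) implies (c).

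Suppose that (c) holds. For every action $a$ used by $x^*$ and every action $b$ of the same player, $g=U_a-U_b$ is a rational payoff form with $g(x^*)\ge0$. If $g(x^*)=0$, then $g$ vanishes on $Z(x^*)$. Otherwise $g$ is positive near $x^*$. Profiles in $Z(x^*)$ use only actions that $x^*$ uses, so all those that are close enough to $x^*$ are NEs. Since $x^*$ is an isolated NE, (a) follows.
\end{proof}

\section{Fully mixed equilibria}\label{sec:mixed}

We now require that every action of the game be played.

\begin{definition}
Given positive integers $k_1,\ldots,k_n$, the corresponding \emph{splitting} of a profile $x$ is the profile on the action sets $A_i\times\{1,\ldots,k_i\}$ in which player $i$ gives probability $x_a/k_i$ to each action $(a,s)$.
\end{definition}

The first step is a polynomial vector field that points toward the target profile and is built from the equations that this profile satisfies.

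\begin{lemma}\label{lmm:field}
Let $g_1,\ldots,g_m$ be rational payoff forms whose only common zero in $X(A)$ is $x^*$. There is a vector $P=(P_c)_{c\in A}$ of polynomials in the ideal of $\Q[x]$ generated by $g_1,\ldots,g_m$ such that
\begin{align}\label{eq:inward}
\ip{P(x)}{x-x^*}<0\qquad\text{for all }x\in X(A)\setminus\{x^*\}.
\end{align}
\end{lemma}
\begin{proof}
The profile $x^*$ is algebraic. Each of its other conjugates is a zero of all the $g_j$, so it lies outside $X(A)$. The coordinates of each player still sum to $1$, so the conjugate has a coordinate $\gamma$, say in position $c$, that is not a nonnegative real number. The real polynomial $(x_c-\gamma)(x_c-\bar\gamma)$ vanishes at this conjugate and is positive on $X(A)$. Let $h$ be the product of these polynomials over the other conjugates, and let $h_0>0$ be its minimum on $X(A)$.

The entries of $Q^0(x)=h(x)(x^*-x)$ vanish at all conjugates of $x^*$. By Lemma~\ref{lmm:dense} there is a vector $Q$ of rational polynomials with $Q(x^*)=0$ such that the derivative of $Q-Q^0$ has operator norm at most $h_0/2$ on $X(A)$. Then $\ip{Q(x)}{x-x^*}\le-\frac{h_0}2\|x-x^*\|_2^2$ on $X(A)$. Take $P=(g_1^2+\cdots+g_m^2)Q$.
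\end{proof}

\begin{proposition}\label{prop:mixed}
Let $x^*$ be a fully mixed, globally rigid profile of $n\ge3$ players. Some splitting of $x^*$ is the unique NE of an integer game with no unused actions. If $|A_1|=|A_2|$, then the splitting can be chosen with $k_1=k_2$.
\end{proposition}
\begin{proof}
Take forms $g_j$ that define $Z(x^*)=\{x^*\}$, and take $P$ from Lemma~\ref{lmm:field}.

\paragraph{A program for $P$} A \emph{program} is a finite list of steps. Step $l$ has a variable $p_l$, a \emph{holder} and a \emph{checker}, who are two different players, and an expression $\Phi_l(x,p)$ of one of these types:
\begin{enumerate}
\item[(i)] a rational payoff form that omits the checker and vanishes at $x^*$;
\item[(ii)] $p_{l'}$, where $l'<l$ and the holder of $l'$ is not the checker of $l$;
\item[(iii)] $x_cp_{l'}$, where $l'<l$, and the player of $c$, the holder of $l'$ and the checker of $l$ are all different.
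\end{enumerate}
Solving $p_l=\Phi_l$ in order gives each step a \emph{value} $\phi_l(x)$, which is a polynomial with $\phi_l(x^*)=0$.

Since $n\ge3$, a step of type (ii) can pass a value to any holder. A step of type (iii) can multiply it by $x_c$ once its holder is not the player of $c$. So the product of any $g_j$ and any monomial can be made the value of a step with any holder. Fix a program in which, for all $i$ and $c\in A_i$, the polynomial $P_c$ is a rational linear combination of values of steps that $i$ does not hold. Append steps with $\Phi_l=0$ so that every unordered pair of players is the holder and checker of exactly $D$ steps, where $D$ is a positive multiple of all the $|A_i|$. Put $k_i=1+(n-1)D/|A_i|$, and let $\sigma^*$ be the corresponding splitting of $x^*$. If $|A_1|=|A_2|$, then $k_1=k_2$.

For rational $\varepsilon>0$ the system $p=\varepsilon\Phi(x,p)$ has a unique solution $p^\varepsilon(x)$, whose $l$-th entry is $\phi_l(x)$ times a power of $\varepsilon$. Hence there is a rational matrix $\Lambda_\varepsilon$ with $\Lambda_\varepsilon p^\varepsilon(x)=P(x)$, whose row $c\in A_i$ involves only steps that $i$ does not hold.

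\paragraph{The game} For a profile $\sigma$ on the split action sets, put $x_a=\sum_s\sigma_{a,s}$. Player $i$ has exactly $(n-1)D$ differences $\sigma_{a,s}-\sigma_{a,k_i}$ with $a\in A_i$ and $s<k_i$. Name them $p_l$, one for each step that $i$ holds, and $q_l$, one for each step that $i$ checks. So $\sigma$ is the splitting of $x$ exactly when $p=q=0$. For rational $\eta>0$ put $f=\eta\Lambda_\varepsilon p$, and give player $i$ the payoff
\begin{align*}
v_i(\sigma)=\sum_{i\text{ checks }l}q_l\big(p_l-\varepsilon\Phi_l(x,p)\big)-\sum_{i\text{ holds }l}p_lq_l+\sum_{a\in A_i}x_af_a.
\end{align*}
Every term is a product of linear functions of the strategies of different players. So these are the expected payoffs of a $\Q$-game. At $\sigma^*$ every action pays $0$, so $\sigma^*$ is a NE.

Below, $\|\cdot\|$ is the maximum norm, and $C$ denotes constants that do not depend on $\varepsilon$ or $\eta$. We choose $\varepsilon$ first. We then take $\eta$ small enough that $\|f\|\le\varepsilon$ at every profile.

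Let $\sigma$ be a NE. Let $R=(p-\varepsilon\Phi,-q)$ be the vector of the coefficients with which $w=(q,p)$ enters the payoffs of the players who control it. The action $(a,s)$ of player $i$ pays $f_a+h_{a,s}$, where the $h_{a,s}$ with $s<k_i$ are the entries of $R$ and $\sum_sh_{a,s}=0$. Put $\rho=\sum_i\big(v_i(\sigma)-v_i(\sigma^*_i,\sigma_{-i})\big)\ge0$. Then
\begin{align}\label{eq:rho}
\rho=\ip Rw+\ip f{x-x^*}=-\varepsilon\ip q\Phi+\ip f{x-x^*}.
\end{align}
Since $\sigma^*$ is fully mixed, every action pays within $C\rho$ of its player's equilibrium payoff. Together with $\sum_sh_{a,s}=0$ this gives $\|R\|\le C\rho$. The last expression in \eqref{eq:rho} is at most $C\varepsilon$, and $\|w\|\le\|R\|+C\varepsilon$. Therefore
\begin{align}\label{eq:small}
\|w\|\le C\varepsilon,\qquad|\sigma_{a,s}-x_a/k_i|\le C\varepsilon\quad\text{for all }i,\ a\in A_i\text{ and }s.
\end{align}
There are 2 cases.

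\paragraph{Case 1: $\sigma$ is fully mixed} Then every player is indifferent among all actions, so $\rho=0$ and $R=0$. Hence $q=0$, $p=p^\varepsilon(x)$ and $f=\eta P(x)$. By \eqref{eq:rho} and \eqref{eq:inward} we get $x=x^*$. So $p=p^\varepsilon(x^*)=0$ and $\sigma=\sigma^*$.

\paragraph{Case 2: $\sigma$ is not fully mixed} We show that this is impossible for suitable $\varepsilon$ and $\eta$. By \eqref{eq:small}, for small $\varepsilon$ the profile $x$ lies in the compact set
\begin{align*}
X'=\{x\in X(A):x_a\le x^*_a/2\text{ for some }a\}.
\end{align*}
By \eqref{eq:inward} there is a $\gamma>0$ with $\ip{P(x)}{x-x^*}\le-\gamma$ on $X'$.

Let $b\in A_i$ maximize $x_b$. By \eqref{eq:small}, for small $\varepsilon$ all copies of $b$ are played. So $h_{b,s}=0$ for all $s$, and the equilibrium payoff of player $i$ is $f_b$. It follows that $h_{a,s}\le f_b-f_a\le2\|f\|$ for all $a\in A_i$ and all $s$. Using $\sum_sh_{a,s}=0$ we get $\|R\|\le C\|f\|$. Now \eqref{eq:rho} and \eqref{eq:small} give
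\begin{align}\label{eq:limit}
0\le C_0\varepsilon\|f\|+\ip f{x-x^*},
\end{align}
with $C_0$ independent of $\varepsilon$ and $\eta$. Fix $\varepsilon$ small enough for the above and such that $C_0\varepsilon\|P(x)\|<\gamma$ on $X(A)$.

Suppose that Case 2 occurs for a sequence $\eta\to0$, and pass to a subsequence along which $\sigma$ converges. Let $\bar x\in X'$ be the limit of $x$. We have $f\to0$, so $R\to0$. Hence $p\to p^\varepsilon(\bar x)$ and $f/\eta\to P(\bar x)$. Dividing \eqref{eq:limit} by $\eta$ and taking the limit gives $0\le C_0\varepsilon\|P(\bar x)\|-\gamma<0$, a contradiction.

\bigskip

So for small $\eta$ the only NE is $\sigma^*$. Clearing denominators completes the proof.
\end{proof}

\section{Payoffs 0 and 1}\label{sec:winlose}

Here we replace integer payoffs by payoffs in $\{0,1\}$ while keeping the NE exact, unique and fully mixed. Reductions of 2-player games to such payoffs go back to \citet{AKV}. In ours, players 1 and 2 run a jointly controlled lottery \citep[see][]{AM}, and a higher payoff becomes a larger set of winning outcomes. The lottery is nearly a constant-sum contest between these two players, which forces both to randomize uniformly.

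\begin{proposition}\label{prop:winlose}
Let $G$ be an integer game with $|A_1|=|A_2|$ whose unique NE $x^*$ is fully mixed. Some splitting of $x^*$ is the unique NE of a game with payoffs in $\{0,1\}$ and no unused actions.
\end{proposition}
\begin{proof}
After adding a constant, the payoffs of $G$ lie in $\{0,\ldots,H\}$. Fix an invertible matrix $(e_{ab})_{a\in A_1,b\in A_2}$ with entries $\pm1$, for example the one with $-1$ exactly below the diagonal. Let $q$ be a large power of $2$, and put
\begin{align*}
k=q-1,\qquad\theta=q/2-1-H,\qquad\psi(\xi)=(-1)^{\Tr\xi}\quad(\xi\in\F_q),
\end{align*}
where $\Tr$ is the trace to $\F_2$. On $\F_q^*$ the character $\psi$ takes the value $1$ exactly $q/2-1$ times and the value $-1$ exactly $q/2$ times. So for every pure profile $\mathbf a=(a_1,\ldots,a_n)$ of $G$ we can choose sets $T_i(\mathbf a)\subseteq\F_q^*$ such that
\begin{align*}
T_1(\mathbf a)&\subseteq\{\xi:e_{a_1a_2}\psi(\xi)=1\},&|T_1(\mathbf a)|&=\theta+u_1(\mathbf a),\\
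T_2(\mathbf a)&\subseteq\{\xi:e_{a_1a_2}\psi(\xi)=-1\},&|T_2(\mathbf a)|&=\theta+u_2(\mathbf a),
\end{align*}
and $|T_i(\mathbf a)|=u_i(\mathbf a)$ for $i\ge3$.

Define the game $G_q$ as follows. Player 1 chooses $(a_1,s)\in A_1\times\F_q^*$, player 2 chooses $(a_2,t)\in A_2\times\F_q^*$, and each other player $i$ chooses $a_i\in A_i$. Player $i$ receives $1$ if $st\in T_i(\mathbf a)$ and $0$ otherwise. Against the splitting of a profile $x$, every copy of an action $a$ pays $(\theta+U_a(x))/k$ for players 1 and 2, and $U_a(x)/k$ for the others. So the splitting of $x$ is a NE of $G_q$ if and only if $x=x^*$. It remains to show that for large $q$ every NE of $G_q$ is a splitting.

Let $\sigma$ be a NE of $G_q$, with marginal $x\in X(A)$ and payoffs $\lambda_i$. Below, $C$ denotes constants that do not depend on $q$ or $\sigma$. For $a\in A_1\cup A_2$ write $\sigma_{a,s}=x_a/k+w_{a,s}$, so that $\sum_sw_{a,s}=0$. Let $\nu_{a,s}\ge0$ be the amount by which the action $(a,s)$ pays less than its player's equilibrium payoff. Put $\nu_a=\sum_s\nu_{a,s}$ and $N=\sum_{a\in A_1\cup A_2}\nu_a$. Summing the payoffs of the copies of $a$ gives
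\begin{align}\label{eq:nu}
\nu_a=k\lambda_i-\theta-U_a(x)\qquad(a\in A_i,\ i=1,2).
\end{align}
In particular $k\lambda_i\ge\theta$. Players 1 and 2 never both win, so $\lambda_1+\lambda_2\le1$. Hence $\nu_a\le k-2\theta=2H+1$, and $N\le C$.

\paragraph{Step 1: $N$ controls $w$} Put $\hat w_{a,s}=\sum_{t}\psi(st)w_{a,t}$. Set $w_{a,0}=0$ and note that $\hat w_{a,0}=0$. Fourier inversion and Parseval's identity on $\F_q$ give
\begin{align}\label{eq:fourier}
w_{a,t}=\frac1q\sum_{s\in\F_q^*}\psi(st)\hat w_{a,s},\qquad\|\hat w\|_2=\sqrt q\,\|w\|_2.
\end{align}
The indicator of $T_1(\mathbf a)$ is $(1+e_{a_1a_2}\psi)/2$ minus the indicator of a set of at most $H+1$ elements. Subtract from the payoff of $(a,s)$ the average payoff of the copies of $a$. For $a\in A_1$ this gives
\begin{align*}
\frac{\nu_a}k-\nu_{a,s}=\frac12\sum_{b\in A_2}e_{ab}\hat w_{b,s}-r_{a,s}.
\end{align*}
Here $s\mapsto r_{a,s}$ is an average, over the actions of the players $i\ge3$, of sums of at most $(H+1)|A_2|$ vectors of the form $s\mapsto w_{b,\xi/s}$. So $\|r\|_j\le C\|w\|_j$ for $j=1,2$. The same holds for player 2 with the matrix $-e^{\mathsf T}$. The left-hand sides together have $1$-norm, and hence $2$-norm, at most $2N$. Since $e$ is invertible,
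\begin{align*}
\|\hat w\|_j\le C(N+\|w\|_j)\qquad(j=1,2).
\end{align*}
For large $q$, the case $j=2$ and \eqref{eq:fourier} give $\|\hat w\|_2\le CN$. Then $\|w\|_1\le C\sqrt q\,\|w\|_2\le CN$, and the case $j=1$ gives
\begin{align}\label{eq:what}
\|\hat w\|_1\le CN.
\end{align}

\paragraph{Step 2: the lottery is nearly uniform} Let $a\in A_1$, $b\in A_2$ and $\xi\in\F_q^*$. The probability that $a$ and $b$ are chosen and $st=\xi$ is $x_ax_b/k+\omega_{ab}(\xi)$, where
\begin{align*}
\omega_{ab}(\xi)=\sum_{s\in\F_q^*}w_{a,s}w_{b,\xi/s}=\frac1{q^2}\sum_{\alpha,\beta\in\F_q^*}\hat w_{a,\alpha}\hat w_{b,\beta}\sum_{s\in\F_q^*}\psi(\alpha s+\beta\xi/s).
\end{align*}
By \eqref{eq:kloosterman} and \eqref{eq:what} we have $k|\omega_{ab}(\xi)|\le CN^2/\sqrt q$. So for any sets $T(\mathbf a)\subseteq\F_q^*$ with at most $2H+1$ elements,
\begin{align}\label{eq:lottery}
\Big|k\Pr[st\in T(\mathbf a)]-\mathbb E_{\mathbf a\sim x}|T(\mathbf a)|\Big|\le CN^2/\sqrt q.
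\end{align}
This remains true if a player $i\ge3$ changes strategy.

\paragraph{Step 3: $N=0$} Apply \eqref{eq:lottery} to the complement of $T_1(\mathbf a)\cup T_2(\mathbf a)$ in $\F_q^*$. It has $k-2\theta-u_1(\mathbf a)-u_2(\mathbf a)\le2H+1$ elements, and it is hit with probability $1-\lambda_1-\lambda_2$. With \eqref{eq:nu} we get
\begin{align}\label{eq:regret}
\sum_{a\in A_1\cup A_2}x_a\nu_a=k(\lambda_1+\lambda_2)-2\theta-u_1(x)-u_2(x)\le CN^2/\sqrt q.
\end{align}
For $i=1,2$ and $b\in A_i$, equation \eqref{eq:nu} gives $U_b(x)-u_i(x)=\sum_{a\in A_i}x_a\nu_a-\nu_b$. By \eqref{eq:regret} and $N\le C$, these two players gain at most $C/\sqrt q$ by deviating from $x$ in $G$. The same holds for each player $i\ge3$, by \eqref{eq:lottery} applied to $T_i$.

Since $X(A)$ is compact and $x^*$ is the only NE of $G$, it follows that for large $q$ every NE $\sigma$ has $x_a\ge x^*_a/2>0$ for all $a$. Then \eqref{eq:regret} gives $N\le CN^2/\sqrt q$. As $N$ is bounded, this forces $N=0$ for large $q$. By \eqref{eq:what} and \eqref{eq:fourier} we get $w=0$, so $\sigma$ is a splitting.
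\end{proof}

\begin{theorem}\label{thm:mixed}
Let $x^*$ be a fully mixed profile of $n\ge3$ players. The following are equivalent.
\begin{enumerate}
\item[(a)] $x^*$ is globally rigid.
\item[(b)] Some splitting of $x^*$ is the unique NE of a game with integer payoffs and no unused actions.
\item[(c)] Some splitting of $x^*$ is the unique NE of a game with payoffs in $\{0,1\}$ and no unused actions.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that (a) holds. Every splitting of $x^*$ is globally rigid, because the differences $\sigma_{a,s}-\sigma_{a,t}$ are payoff forms, and a payoff form in the marginals $x_a=\sum_s\sigma_{a,s}$ is a payoff form in $\sigma$. First split $x^*$ so that players 1 and 2 have equally many actions. Then apply Proposition~\ref{prop:mixed} and Proposition~\ref{prop:winlose}. A splitting of a splitting is a splitting, so (c) follows. Clearly (c) implies (b).

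Suppose that (b) holds. Evaluate the difference between the payoffs of two actions of one player at the splitting of a variable profile $x$. The result is a rational payoff form in $x$, and it vanishes at $x^*$. So for every $x\in Z(x^*)$, all players are indifferent at the splitting of $x$, which is therefore a NE. Uniqueness gives $x=x^*$, and (a) follows.
\end{proof}

\section{Two families of profiles}\label{sec:examples}

We finish by computing $Z(x)$ for the two families mentioned in the introduction.

\begin{proposition}\label{prop:coin}
Let $n\ge3$ and $\theta\in(0,1)$, and let $x^*$ be the profile in which every player plays $(\theta,1-\theta)$. Then $x^*$ is rigid if and only if $\theta$ is algebraic of degree at most $n-1$. It is globally rigid if and only if, in addition, no other conjugate of $\theta$ lies in $[0,1]$.
\end{proposition}
\begin{proof}
The equation stating that two players have the same strategy omits a third player. So every profile in $Z(x^*)$ has all players playing some common $(t,1-t)$. On such profiles the rational payoff forms restrict to exactly the polynomials in $\Q[t]$ of degree at most $n-1$. If no nonzero polynomial of this kind vanishes at $\theta$, then $Z(x^*)$ contains the profiles for all $t\in[0,1]$. Otherwise $Z(x^*)$ corresponds to the roots in $[0,1]$ of the minimal polynomial of $\theta$.
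\end{proof}

For instance, both roots of $5t^2-5t+1$ lie in $(0,1)$. Integer payoffs can force three players to toss a coin of bias $(5-\sqrt5)/10$, but only in a game with unused actions. An irradical number has degree at least $5$, so a common irradical coin needs at least six players. Six suffice for the root $\theta\approx0.857$ of $t^5+t^4-1$, whose reciprocal is a root of the polynomial $t^5-t-1$ with Galois group $S_5$.

\begin{proposition}\label{prop:complete}
Let $n\ge3$. Any strategies of the players $1,\ldots,n-1$ with algebraic probabilities can be completed to a globally rigid profile by a fully mixed strategy of player $n$ on $d$ actions, where $d$ is the degree of the field $L$ that the given probabilities generate.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lmm:perron} to $\Q\subseteq L$, let player $n$ play $z^*$, and call the resulting profile $x^*$. For every $\beta\in L$ there is a unique rational matrix $M_\beta$ with $M_\beta z^*=\beta z^*$, and $\beta\mapsto M_\beta$ is a ring homomorphism. We have $M=M_\beta$ for $\beta=\Sigma(Mz^*)$. So $M$ is a polynomial in the matrices $M_{x^*_c}$, where $c$ ranges over the actions of the first $n-1$ players.

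Let $x\in Z(x^*)$, and let $z$ be the strategy of player $n$ in $x$. The entries of $M_{x^*_c}z-x_cz$ involve only two players, so they are rational payoff forms, and they vanish at $x^*$. Hence $M_{x^*_c}z=x_cz$ for all $c$. It follows that $z$ is a nonnegative eigenvector of $M$, so $z=z^*$. Then $x_c=x^*_c$ for all $c$.
\end{proof}

By Theorem~\ref{thm:unique}, the given $n-1$ strategies are played in the unique NE of an integer game. If they are fully mixed, then by Theorem~\ref{thm:mixed} they are also played, up to splitting, in the unique and fully mixed NE of a game with payoffs in $\{0,1\}$. In particular, every number field $L\subseteq\R$ is generated by the probabilities of the unique, fully mixed NE of some 3-player game with payoffs in $\{0,1\}$.

\end{document}
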